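# Probabilistic Inference and Monadic Second Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodlaender showed that the probability of a property in counting monadic second order logic can be computed in linear time on probabilistic networks whose moral graph has bounded treewidth, and asked for a variant for optimization problems. This paper gives one. Fix a bound on the treewidth of the moral graph, and a maximization problem whose solutions are defined in this logic from the network and the values of its variables. Weights are additive and given in binary. Let $p_0$ be the probability that a solution exists, and $p$ the probability that a solution of weight at least $t$ exists. We show that a randomized algorithm approximates $p$ with relative error $\varepsilon$ in expected time $\tilde O(N(1+\log(p_0/p))/\varepsilon^2)$, where $N$ is the number of bits in the probability tables. The case $p=0$ is recognized in linear time. We also give a deterministic approximation scheme whose time is a polynomial of degree independent of the formula and the treewidth. In general, it is #P-hard to compute $p$ exactly, and NP-hard to approximate $1-p$ with any relative error.

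## 1 Introduction

This paper brings together two extensions of Courcelle's theorem [14], by which properties in counting monadic second order logic (CMSOL) are decidable in linear time on graphs of bounded treewidth. The first extension adds weights: a heaviest set with a CMSOL property can be found in linear time [5, 15]. The second adds chance. Generalizing the algorithm of Lauritzen and Spiegelhalter [22], Bodlaender [10] computes in linear time the probability that a CMSOL property holds in a probabilistic network whose moral graph has bounded treewidth.

Many questions involve both. How likely is it that the failed components of a system can be covered within a budget, or that a project with correlated delays misses its deadline? The conclusions of [10] ask whether its theorem has a variant for optimization problems. The obstacle is that the dynamic program for an optimum computes a vector of numbers at each node of the decomposition, and this random vector can take exponentially many values.

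Several related results are known. Amarilli, Bourhis and Senellart [1] treat monadic second order queries on probabilistic databases of bounded treewidth. The closest work with an optimum and a threshold is by Amarilli, Monet and Sagar [2]. They compute exactly the probability that a graph with independent arcs has a path of length at least, or at most, a given number. For unit lengths, their time is a polynomial whose degree depends on the treewidth. They prove these problems W[1]-hard when parameterized by pathwidth, and #P-hard at pathwidth two for binary lengths. Ando [3] gives an approximation scheme for the *lower* tail of the longest path length in an acyclic graph with independent, continuous uniform lengths. There too the degree depends on the treewidth.

When weights are small, the accumulated weight can be stored in the state of a nondeterministic tree automaton, so that the randomized counting scheme of Arenas et al. [4] can be used. The time then depends polynomially on the magnitude of the weights. For binary weights, much is known about a single sum, that is, about counting knapsack solutions. There are deterministic schemes [18, 19] and almost linear randomized ones (see [13]). We do not improve the bounds for that special case.

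We consider every CMSOL maximization problem with additive binary weights, on the same networks as [10]. Let $p_0$ be the probability that a solution exists; this is what [10] computes. Let $p$ be the probability that the optimum is at least $t$. Plain sampling, even when conditioned on the existence of a solution, needs about $p_0/p$ passes over the network to estimate $p$. Our main result (Theorem 3) replaces this factor by its logarithm, up to polylogarithmic factors in the input size and $1/\varepsilon$. For fixed accuracy, the time is thus near-linear when $p_0/p$ is at most quasi-polynomial, and it is always at most near-quadratic. Our second result (Theorem 4) is a deterministic approximation scheme that is fixed parameter tractable in the formula and the treewidth. Both apply to the weighted simple path problems just mentioned.

The randomized algorithm is a form of divide-and-conquer sequential Monte Carlo [23]. It borrows geometrically spaced quantiles from knapsack counting [18, 19], the treatment of overlapping sets from Karp, Luby and Madras [20], and the oversampling of influential points from sensitivity sampling [21]. The new ingredient is a sampling step that is *hypercontractive* for all functions that the rest of the dynamic program can apply, however small the probabilities are. Because of this, errors add up over the levels of the decomposition, and not over its nodes. The induction that shows this follows the classical proofs of tensorization and small set expansion; see [24]. The deterministic algorithm uses the merge-and-reduce method [12] and discrepancy rounding on dyadic boxes [7, 8].

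Section 2 contains definitions and the known results that we use. Section 3 proves the two theorems. Extensions, and limits to them, are in Section 4, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Probabilistic networks

A *probabilistic network* $(G,\kappa)$ has a directed acyclic graph $G=(V,A)$ with $n$ vertices, each of which is a boolean variable. Each vertex $v$ has a table $\kappa_v$ with the distribution of $v$ for every choice of values of its parents. A *configuration* on a set of vertices gives each of them a value. The probability of a configuration $x$ on $V$ is the product of the $n$ table entries that it selects. We write $\{x\}$ for the set of vertices that are true in $x$. The *moral graph* is the undirected graph on $V$ obtained by making each vertex together with its parents a clique.

Table entries are fractions written in binary, and $N\ge 2n$ is their total number of bits. Every event of positive probability therefore has probability at least $2^{-N}$. We write $\log$ for the logarithm to base two.

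### 2.2 Monadic second order optimization

Formulas of CMSOL quantify over vertices, arcs, and sets of these. They can test equality, membership, incidence, labels from a fixed finite set, and the size of a set modulo a constant.

Let $P(G,W,X)$ be a CMSOL property with free variables $W\subseteq V$ and $X\subseteq V\cup A$. Each $e\in V\cup A$ has an integer weight $w(e,x)$, of either sign. It may depend on the value of $e$ in $x$ if $e$ is a vertex, and on the values of the endpoints of $e$ if $e$ is an arc. Put $w(X,x)=\sum_{e\in X}w(e,x)$ and
$$\operatorname{opt}(x)=\max\{w(X,x) \mid P(G,\{x\},X)\},$$
with $\max\emptyset=-\infty$. For an integer $t$, define
$$p=\Pr(\operatorname{opt}\ge t),\qquad p_0=\Pr(\operatorname{opt}>-\infty),\qquad \Lambda=1+\log(p_0/p).$$
If $p=0$, we put $\Lambda=1$. Note that $\Lambda\le N+1$.

**Computational model.** Let the weights and $t$ have at most $\omega$ bits each, and let $\varepsilon\in(0,1)$ be the desired accuracy. We use a random access machine with words of $\Theta(\omega+\log(N/\varepsilon))$ bits, and allow output in floating point form. As in [10], we first treat arithmetic on probabilities as exact and of unit cost, and we do the same for random choices. Section 3.4 removes this assumption. Constants in the $O$-notation may depend on $P$ and on the treewidth bound $k$.

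### 2.3 Tree decompositions and tree automata

A *tree decomposition* of a graph is a tree $T$ with a *bag* $B_i$ of vertices at each node $i$. Every edge must lie in a bag, and the bags that contain a given vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width.

Suppose the moral graph has treewidth at most $k$. In linear time we can find a rooted binary tree decomposition of it with width at most $3k+2$, with $O(n)$ nodes, and of logarithmic height [9, 11]. We add leaves with empty bags until every original node has two children. The height of the resulting tree $T$ is $h=O(\log N)$. The children of an internal node $i$ are called $i'$ and $i''$.

Every clique lies in some bag. We *assign* each vertex, arc and table to the highest node whose bag contains all vertices that it involves. We use the following notation.

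- $E_i$ is the set of vertices and arcs assigned to $i$.
- For a configuration $y$ on $B_i$, $\kappa_i(y)$ is the product of the entries that $y$ selects in the tables assigned to $i$.
- For the subtree with root $i$, $V_i$ is the union of its bags, $n_i$ is its number of nodes, and $N_i$ is the number of bits in the tables assigned to its nodes.

We use Courcelle's theorem in its automaton form.

**Theorem 1.** *[5, 14] There are a finite set of states $S$, a state $s_0\in S$, and a set $S_A\subseteq S$, depending only on $P$ and $k$, for which the following holds. In linear time one can compute a transition function $\delta_i$ for each internal node $i$. For a configuration $x$ on $V$ and a set $X\subseteq V\cup A$, give each leaf the state $s_0$, and each internal node $i$ the state*
$$s(i)=\delta_i\big(s(i'),\,s(i''),\,x|_{B_i},\,X\cap E_i\big).$$
*Then $P(G,\{x\},X)$ holds if and only if the state of the root is in $S_A$.*

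### 2.4 Distributions of vectors

Let $\overline{\mathbb Z}=\mathbb Z\cup\{-\infty\}$, and let $a\vee b$ be the coordinatewise maximum of two vectors. For $a,b\in\overline{\mathbb Z}^S$, define $a\otimes b\in\overline{\mathbb Z}^{S\times S}$ by
$$(a\otimes b)[s',s'']=a[s']+b[s''].$$
This operation preserves $\vee$ in each argument. We write $D=|S|^2$ for the number of coordinates of $a\otimes b$.

All measures on vectors have finite support. They are stored as *lists* of vectors with positive masses, in which a vector may be repeated. A *distribution* is a measure of total mass one. The image of $\nu$ under a map $F$ is $F(\nu)$, and $\nu'\otimes\nu''$ is the image of the product of $\nu'$ and $\nu''$ under $\otimes$.

We write $\nu(g)=\sum_z\nu(z)g(z)$. For $g\ge0$ and $r\ge1$, let $\|g\|_{r,\nu}=\nu(g^r)^{1/r}$. For a quantity $Y\ge 0$ that depends on the random choices of an algorithm, let $\langle Y\rangle_r=(\mathbb E\,Y^r)^{1/r}$. If $\nu$ is a distribution, both norms are non-decreasing in $r$.

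**Definition 1.** *Let $\theta\in(0,1)$. A* test *is a function $\psi$ from vectors to $[\theta,1]$ such that, for all $a$ and $b$,*
$$\max(\psi(a),\psi(b))\le\psi(a\vee b)\le\psi(a)+\psi(b).$$

In particular, a test is non-decreasing in every coordinate.

**Lemma 1.** *Let $\psi$ be a test.*

1. *If $F$ preserves $\vee$, then $\psi\circ F$ is a test.*
2. *If $\psi$ is defined on $\overline{\mathbb Z}^{S\times S}$, $\nu$ is a distribution on $\overline{\mathbb Z}^S$, and $r\ge1$, then $a\mapsto\|\psi(a\otimes\cdot)\|_{r,\nu}$ is a test.*

*Proof.* The first part is immediate. It shows that $a\mapsto\psi(a\otimes b)$ is a test for each $b$. The second part follows, because the norm is monotone, is subadditive, and leaves positive constants unchanged. ∎

The deterministic algorithm uses the rounding theorem of Beck and Fiala.

**Theorem 2.** *[8] Let finitely many rational numbers be given, with a family of sets of their indices such that each index is in at most $L$ sets. In polynomial time, one can round each number up or down to an integer, so that the sum over each set changes by at most $L$.*

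## 3 Main results

In both theorems, the input consists of a probabilistic network whose moral graph has treewidth at most $k$, the weights, an integer $t$, and $\varepsilon\in(0,1)$.

**Theorem 3.** *For each CMSOL property $P$ and each constant $k$, there is a randomized algorithm whose output $\hat p$ satisfies $|\hat p-p|\le\varepsilon p$ with probability at least $3/4$, and whose expected time is*
$$O\big(N\,\Lambda\,\varepsilon^{-2}\log^6(N/\varepsilon)\big).$$
*The algorithm need not know $\Lambda$.*

**Theorem 4.** *There is an absolute constant $C$ such that, for each CMSOL property $P$ and each constant $k$, a deterministic algorithm computes $\hat p$ with $|\hat p-p|\le\varepsilon p$ in time $O((N\omega/\varepsilon)^C)$.*

Both algorithms start from the recurrence of Section 3.1. Theorem 3 is proved in Sections 3.2–3.4, and Theorem 4 in Section 3.5.

### 3.1 The exact tables

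Let $x$ be a configuration on $V_i$. Its *mass* is the product of the entries that it selects in the tables assigned to the subtree of $i$. Its *profile* is the vector $a_i(x)\in\overline{\mathbb Z}^S$ in which $a_i(x)[s]$ is the largest weight of a set of vertices and arcs, assigned to this subtree, that gives $i$ the state $s$.

The profile at a leaf is $0$ in coordinate $s_0$ and $-\infty$ elsewhere. At an internal node, with $y=x|_{B_i}$, we have $a_i(x)=F_{i,y}(a_{i'}(x)\otimes a_{i''}(x))$, where
$$F_{i,y}(z)[s]=\max\{z[s',s'']+w(X,y)\mid X\subseteq E_i,\ \delta_i(s',s'',y,X)=s\}.$$
The map $F_{i,y}$ preserves $\vee$.

The *type* of $x$ consists of $x|_{B_i}$ and the set of finite coordinates of $a_i(x)$. Each node has $O(1)$ types. Let $Z_i(c)$ be the total mass of the configurations of type $c$. These are essentially the tables of [10], for the property $\exists X\,P$. We discard the types with $Z_i(c)=0$. For each other type, let $\mu_i^c$ be the distribution of the profile when a configuration of type $c$ is chosen in proportion to its mass.

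The finite coordinates of $F_{i,y}(a\otimes b)$ are determined by $y$ and the finite coordinates of $a$ and $b$. Let $c$ be a type at $i$ with bag configuration $y$. A *split* of $c$ is a pair $\gamma=(c',c'')$ of types at $i'$ and $i''$ whose bag configurations agree with $y$, and which yield the finite coordinates prescribed by $c$. Put
$$\beta_\gamma=\kappa_i(y)\,Z_{i'}(c')\,Z_{i''}(c'')/Z_i(c).$$

**Claim 1.** *With sums over the splits of $c$,*
$$Z_i(c)=\kappa_i(y)\sum_\gamma Z_{i'}(c')Z_{i''}(c''),\qquad
\mu_i^c=\sum_\gamma\beta_\gamma\,F_{i,y}\big(\mu_{i'}^{c'}\otimes\mu_{i''}^{c''}\big). \tag{1}$$
*In $O(n)$ operations, one can compute all $Z_i(c)$, all $\beta_\gamma$ and $p_0$, and decide whether $p=0$.*

*Proof.* We have $V_{i'}\cap V_{i''}\subseteq B_i$, $V_{i'}\cap B_i\subseteq B_{i'}$ and $V_{i''}\cap B_i\subseteq B_{i''}$. So the extensions of $y$ to $V_i$ correspond to the pairs of configurations on $V_{i'}$ and $V_{i''}$ whose bag configurations agree with $y$. The mass of an extension is $\kappa_i(y)$ times the product of the two masses. This gives (1), and the numbers $Z_i(c)$ and $\beta_\gamma$ can be computed bottom-up.

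Call a type at the root *feasible* if one of its finite coordinates is in $S_A$. Then $p_0$ is the sum of $Z_{\rm root}(c)$ over the feasible types.

As $\otimes$ and $F_{i,y}$ preserve $\vee$, the coordinatewise maximum of the support of $\mu_i^c$ obeys the second recurrence in (1), with $\vee$ in place of the weighted sum. These maxima at the root show whether $p>0$. ∎

If $p=0$, we output $0$. From now on, assume $p>0$. Let $U_t$ be the set of vectors $a$ with $a[s]\ge t$ for some $s\in S_A$. It remains to approximate
$$\rho=\frac p{p_0}=\sum_{c\text{ feasible}}\frac{Z_{\rm root}(c)}{p_0}\,\mu^c_{\rm root}(U_t). \tag{2}$$

### 3.2 One sampling step

Fix an integer $\lambda\ge1$, and put
$$\theta=2^{-\lambda},\qquad\eta=\frac{\varepsilon^2}{1000\,\lambda h},\qquad j_0=\lceil\log 4D\rceil,\qquad J=\max(j_0,2\lambda),\qquad\Gamma=2^{j_0+1}D^2 .$$
Tests are taken with this $\theta$. Note that $\Gamma\ge8D^2$. The following procedure replaces a distribution $\nu$ on $\overline{\mathbb Z}^{S\times S}$ by a short random list $\hat\nu$.

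**Thresholds.** For each coordinate $q$ and each $j$ with $j_0\le j\le J$, choose $t_{q,j}\in\overline{\mathbb Z}$ such that
$$\nu\{z\mid z[q]\ge t_{q,j}\}\ge2^{-j-1},\qquad\nu\{z\mid z[q]>t_{q,j}\}\le2^{-j}. \tag{3}$$
A quantile of $z[q]$ will do. For $\sigma=(q,j)$, let $H_\sigma=\{z\mid z[q]>t_{q,j}\}$, $\alpha_\sigma=\nu(H_\sigma)$ and $j(\sigma)=j$. The numbers $\alpha_\sigma$ add up to at most $D2^{1-j_0}\le1/2$.

**Strata.** A vector in none of the sets $H_\sigma$ is *common*. The *owner* of any other vector $z$ is the pair $\sigma$ with $z\in H_\sigma$ and $j(\sigma)$ largest, with ties broken by a fixed order of the coordinates. Let $\nu_0$ be $\nu$ conditioned on the common vectors. Put $\alpha_0=1-\sum_{\sigma\ne0}\alpha_\sigma\ge1/2$ and $j(0)=0$.

For a pair $\sigma$ with $\alpha_\sigma>0$, define $\nu_\sigma$ as follows. Draw $z$ from $\nu$ conditioned on $H_\sigma$. Return $z$ if its owner is $\sigma$, and otherwise return a fresh draw from $\nu_0$. These pairs and the index $0$ are the *strata*. We have
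$$\nu=\sum_\sigma\alpha_\sigma\nu_\sigma,\qquad\alpha_\sigma\le2^{-j(\sigma)}. \tag{4}$$
Indeed, the two sides of the equation agree on vectors that are not common, are multiples of $\nu_0$ on the common vectors, and have total mass one.

**Samples.** For each stratum $\sigma$, draw
$$K_\sigma=\left\lceil\frac{2\Gamma}{\eta\,(j(\sigma)+1)}\right\rceil$$
vectors from $\nu_\sigma$, and give each the mass $\alpha_\sigma/K_\sigma$. All draws are independent. Together they form the list $\hat\nu$.

The list $\hat\nu$ has total mass exactly one, and $\mathbb E\,\hat\nu=\nu$. Summing a harmonic series, its length is at most a number
$$K=O(\lambda+\eta^{-1}\log2\lambda)=O(\lambda h\,\varepsilon^{-2}\log2\lambda).$$

**Claim 2.** *For every choice of thresholds satisfying (3), every test $\psi$, and every $r\in[1,2]$,*
$$\big\langle\,\|\psi\|_{r,\hat\nu}\big\rangle_{2r}\le\|\psi\|_{r(1+\eta),\nu}.$$

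*Proof.* Let $g=\psi^r/\nu(\psi^r)$, so that $\nu(g)=1$. We first show that
$$g\le\Gamma\,2^{j(\sigma)}\quad\text{on the support of }\nu_\sigma. \tag{5}$$

Fix $j$ with $j_0\le j\le J$. Let $e_q$ be the vector with $t_{q,j}$ in coordinate $q$ and $-\infty$ elsewhere. By monotonicity and (3), $1=\nu(g)\ge2^{-j-1}g(e_q)$. If $z$ lies in none of the sets $H_{(q,j)}$ for this $j$, then $z\le\bigvee_qe_q$. Hence $\psi(z)\le D\max_q\psi(e_q)$, and $g(z)\le D^22^{j+1}$.

For a common vector we take $j=j_0$, and get $g(z)\le\Gamma$. For a vector whose owner $\sigma$ has $j(\sigma)<J$, we take $j=j(\sigma)+1$, and get $g(z)\le4D^22^{j(\sigma)}$. If $j(\sigma)=J$, we use $g\le\theta^{-2}\le2^J$. This proves (5).

Next we compare variance with entropy. By Taylor's formula, the function $\Phi(u)=u\ln u-u+1$ satisfies
$$\Phi(u)=(u-1)^2\int_0^1\frac{1-v}{1+v(u-1)}\,dv .$$
The integral is non-increasing in $u>0$. At $u=\Gamma2^j$ it is at least $(\ln u-1)/u$, and $\ln u-1\ge(j+1)/2$ because $\Gamma\ge8$. So, for $j=j(\sigma)$ and $0<u\le\Gamma2^j$,
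$$\frac{\alpha_\sigma}{K_\sigma}(u-1)^2\le\eta\,\frac{j+1}{2\Gamma2^j}\,(u-1)^2\le\eta\,\Phi(u).$$
By independence of the draws, (4) and (5),
$$\operatorname{Var}\hat\nu(g)\le\sum_\sigma\frac{\alpha_\sigma^2}{K_\sigma}\,\nu_\sigma\big((g-1)^2\big)\le\eta\sum_\sigma\alpha_\sigma\nu_\sigma(\Phi(g))=\eta\,\nu(g\ln g).$$
Jensen's inequality for the distribution with density $g$ with respect to $\nu$ now gives
$$1\le\mathbb E\,\hat\nu(g)^2\le1+\eta\,\nu(g\ln g)\le\exp\big(\eta\,\nu(g\ln g)\big)\le\nu(g^{1+\eta}).$$
The last quantity is at least one, and $2/(1+\eta)\ge1$. Hence $\mathbb E\,\hat\nu(g)^2\le\nu(g^{1+\eta})^{2/(1+\eta)}$. Both sides are homogeneous of degree two in $g$, so we may replace $g$ by $\psi^r$. Taking $2r$-th roots proves the claim. ∎

### 3.3 Sampling along the tree

A *run* with parameter $\lambda$ computes a distribution $\nu_i^c$ for each node $i$ and type $c$, bottom-up. At a leaf, $\nu_i^c=\mu_i^c$. At an internal node, for each split $\gamma=(c',c'')$ of $c$, we apply the sampling step with fresh randomness to $\nu_{i'}^{c'}\otimes\nu_{i''}^{c''}$. We call the result $\hat\nu_\gamma$, and set
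$$\nu_i^c=\sum_\gamma\beta_\gamma F_{i,y}(\hat\nu_\gamma). \tag{6}$$
Each list has length $O(K)$. The run returns the value $\hat\rho$ obtained from (2) with $\nu^c_{\rm root}$ in place of $\mu^c_{\rm root}$.

The lists at $i'$ are independent of the lists at $i''$. So (1) and induction give $\mathbb E\,\nu_i^c=\mu_i^c$. The next claim bounds second moments in terms of the height of the tree alone.

**Claim 3.** *Let $i$ have height at most $d$, let $r\ge1$, and suppose $r(1+\eta)^d\le2$. For every type $c$ and every test $\psi$,*
$$\big\langle\,\|\psi\|_{r,\nu_i^c}\big\rangle_{2r}\le\|\psi\|_{r(1+\eta)^d,\,\mu_i^c}.$$

*Proof.* We use induction on the tree, for all $d$, $r$ and $\psi$ at once. At a leaf, both distributions are the same point mass.

Let $i$ be internal. Put $r_1=r(1+\eta)$ and $r_2=r(1+\eta)^d$. By Lemma 1, $\chi=\psi\circ F_{i,y}$ is a test. Fix a split $\gamma$. Write $\nu',\nu''$ for its two computed distributions, and $\mu',\mu''$ for the exact ones. Let
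$$Y_\gamma=\|\chi\|_{r,\hat\nu_\gamma},\qquad f(a)=\|\chi(a\otimes\cdot)\|_{r_1,\nu''}.$$
By Lemma 1, $f$ is a test. It is random, but depends only on $\nu''$. Also, $\|\chi\|_{r_1,\nu'\otimes\nu''}=\|f\|_{r_1,\nu'}$. We obtain
$$\begin{aligned}
\langle Y_\gamma\rangle_{2r}
&\le\big\langle\,\|f\|_{r_1,\nu'}\big\rangle_{2r_1}\\
&\le\big\langle\,\|f\|_{r_2,\mu'}\big\rangle_{2r_1}\\
&\le\Big(\sum_a\mu'(a)\,\langle f(a)\rangle_{2r_1}^{\,r_2}\Big)^{1/r_2}\\
&\le\|\chi\|_{r_2,\,\mu'\otimes\mu''}.
\end{aligned}$$
The four steps are justified as follows.

1. Apply Claim 2 for fixed $\nu'$ and $\nu''$, and then use $2r\le2r_1$.
2. Fix $\nu''$, which is independent of $\nu'$, and apply the induction hypothesis at $i'$ with $d-1$, $r_1$ and $f$.
3. Apply the triangle inequality for $\langle\cdot\rangle_{2r_1/r_2}$ to $\sum_a\mu'(a)f(a)^{r_2}$. This is allowed, since $r_2\le2\le2r_1$.
4. For each $a$, apply the induction hypothesis at $i''$ with $d-1$, $r_1$ and the test $\chi(a\otimes\cdot)$.

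Finally we combine the splits. By (6), the triangle inequality, the concavity of $u\mapsto u^{r/r_2}$, and (1),
$$\big\langle\|\psi\|_{r,\nu_i^c}\big\rangle_{2r}^{\,r}
=\Big\langle\sum_\gamma\beta_\gamma Y_\gamma^r\Big\rangle_2
\le\sum_\gamma\beta_\gamma\langle Y_\gamma\rangle_{2r}^{\,r}
\le\Big(\sum_\gamma\beta_\gamma\langle Y_\gamma\rangle_{2r}^{\,r_2}\Big)^{r/r_2}
\le\|\psi\|_{r_2,\mu_i^c}^{\,r}.$$
This step needs no independence between different splits. ∎

**Claim 4.** *With probability at least $3/4$, a run satisfies*
$$|\hat\rho-\rho|\le\tfrac\varepsilon2(\rho+\theta). \tag{7}$$

*Proof.* Let $\psi$ be $1$ on $U_t$ and $\theta$ elsewhere. This is a test, because $a\vee b\in U_t$ exactly when $a\in U_t$ or $b\in U_t$. Put
$$Y=\theta+(1-\theta)\hat\rho=\sum_{c\text{ feasible}}\frac{Z_{\rm root}(c)}{p_0}\,\nu^c_{\rm root}(\psi),\qquad m=\theta+(1-\theta)\rho .$$
Then $\mathbb E\,Y=m$. Let $R=(1+\eta)^h$, so that $R\le1+2\eta h\le2$. By the triangle inequality, Claim 3 with $r=1$, the bound $\psi^R\le\psi$, and concavity,
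$$\langle Y\rangle_2\le\sum_{c\text{ feasible}}\frac{Z_{\rm root}(c)}{p_0}\,\mu^c_{\rm root}(\psi)^{1/R}\le m^{1/R}.$$
As $\theta\le m\le1$, it follows that
$$\mathbb E\,Y^2/m^2\le\theta^{-2(R-1)}\le2^{4\eta h\lambda}=2^{\varepsilon^2/250}\le1+\varepsilon^2/250.$$
We only use the weaker consequence
$$\mathbb E\,(Y-m)^2\le\varepsilon^2m^2/100. \tag{8}$$
By Markov's inequality, $|Y-m|\le\varepsilon m/4$ with probability at least $0.84$. This implies (7), since $1-\theta\ge1/2$ and $m\le\rho+\theta$. ∎

### 3.4 Time and precision

**Claim 5.** *For $\lambda=O(N)$, a run takes expected time $O(N\lambda\,\varepsilon^{-2}\log^5(N/\varepsilon))$.*

*Proof.* Consider a sampling step for $\nu=\nu'\otimes\nu''$. We never write out this product. For a coordinate $q=(s',s'')$, sort the first list by coordinate $s'$ and the second by coordinate $s''$. Given a value $u$ and an entry $a$ of the first list, the entries $b$ with $a[s']+b[s'']\ge u$ form a suffix of the second list. One sweep finds these suffixes for all $a$. With suffix sums, it gives $\nu\{z\mid z[q]\ge u\}$ in $O(K)$ time. The same holds for strict inequality.

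To find $t_{q,j}$, keep an interval $(u_1,u_2)$, initially $(-\infty,+\infty)$. By sweeps, choose a uniformly random pair of entries whose sum $u$ lies strictly inside it. If $\nu\{z\mid z[q]\ge u\}\ge\frac342^{-j}$, replace $u_1$ by $u$, and otherwise replace $u_2$ by $u$. When no sum lies inside, $t_{q,j}=u_1$ satisfies (3). As in quickselect, the expected number of rounds is $O(\log K)$.

For each $q$ we take the values $j$ in increasing order. Once $\alpha_{(q,j)}=0$, the same threshold serves for all larger $j$, and we stop. So, if there are $J'$ strata, we compute $O(J')$ thresholds.

After one sweep, a draw from $\nu$ conditioned on $H_\sigma$ takes two binary searches. Finding an owner takes $O(J')$ time. A draw from $\nu_0$ is made by rejection, with at most two trials in expectation. The whole step thus takes expected time $O(J'K\log K)$.

To bound $J'$, we bound the masses from below. Let $u_i$ be the least value of $Z_i(c)$ times the mass of an entry of $\nu_i^c$, over all types and entries. Each $\alpha_\sigma$ is at least half the product of the smallest masses in $\nu'$ and $\nu''$. By (6) and the definition of $\beta_\gamma$,
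$$u_i\ge\kappa_i^{\min}\,u_{i'}\,u_{i''}/(2K),$$
where $\kappa_i^{\min}$ is the least positive value of $\kappa_i$. So $u_i\ge2^{-N_i}(2K)^{-n_i}$. As $Z_i(c)\le2^{|V_i|}=2^{O(n_i)}$, every entry at $i$ has mass at least
$$2^{-O(N_i+n_i\log K)}. \tag{9}$$

A stratum has $0<\alpha_\sigma\le2^{-j(\sigma)}$. By (9) for the two children, a step at $i$ therefore has $J'=O(N_i+n_i\log K)$. Each node lies in at most $h+1$ subtrees, so $\sum_i(N_i+n_i)=O(Nh)$. The total time is $O(NhK\log^2K)$, which is within the stated bound. ∎

**Claim 6.** *For $\lambda=O(N)$, Claims 4 and 5 remain true when probabilities are stored as floating point numbers of $O(\log(N/\varepsilon))$ bits and random choices are made with fair random words.*

*Proof.* Let $\xi$ be a sufficiently high fixed power of $\varepsilon/N$. All probabilities are obtained by adding, multiplying and dividing non-negative numbers. The only exception is $\alpha_0$, where at most $1/2$ is subtracted from $1$. The relative error in $Z_i(c)$ is $O(n_i)$ times the machine precision, and zeros are recognized exactly.

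We read each stored list as the distribution obtained by normalizing it exactly. With mantissas of $O(\log(N/\varepsilon))$ bits, the following then hold at each node, relative to the stored lists of its children.

- Tail masses are correct within a factor $1\pm\xi$. As we compare them with $\frac342^{-j}$, the thresholds still satisfy (3).
- Each draw is within total variation distance $\xi$ of the intended one.
- The new list has, within a factor $1\pm\xi$, the masses that exact arithmetic would give to the same draws.

The bound (9) loses at most a constant factor per node. So exponents of $O(\log(N/\varepsilon))$ bits suffice, and Claim 5 is unaffected.

The number of draws is polynomial in $N/\varepsilon$. We can thus couple the run with one that rounds in the same way but draws exactly, so that they agree with probability at least $0.99$. For the latter run, the inductions of Section 3.3 give $\mathbb E\,\nu_i^c\ge(1-\xi)^{n_i}\mu_i^c$, and Claim 3 with an extra factor $(1+\xi)^{n_i}$ on the right. Including the rounding in (2), we get
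$$\mathbb E\,Y\ge(1-O(n\xi))\,m,\qquad\mathbb E\,Y^2\le(1+O(n\xi))(1+\varepsilon^2/250)\,m^2.$$
These imply (8). So (7) holds with probability at least $0.83$. ∎

*Proof of Theorem 3.* We perform rounds with $\lambda=1,2,4,\dots$. In each round, let $\hat\rho$ be the median of $O(\log N)$ independent runs. By Chernoff's bound, we can ensure that it violates (7) with probability at most $1/(16N)$. We stop when $\hat\rho\ge2\theta$ or $\lambda\ge N+3$, and output $p_0\hat\rho$.

There are at most $4N$ rounds, so all of them satisfy (7) with probability at least $3/4$. Suppose they do. If we stop because $\hat\rho\ge2\theta$, then $2\theta\le\rho+(\rho+\theta)/2$, and so $\rho\ge\theta$. If we stop because $\lambda\ge N+3$, then $\rho\ge2^{-N}\ge\theta$. In both cases, (7) gives $|\hat\rho-\rho|\le\varepsilon\rho$. Starting with $\varepsilon/2$ in place of $\varepsilon$ absorbs the rounding in $p_0\hat\rho$.

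For the time, consider the first round with $\rho\ge5\theta$. It has $\lambda=O(\Lambda)$. By Claim 5, the rounds up to and including it take the time stated in the theorem. If (7) holds in this round, then $\hat\rho\ge(\rho-\theta)/2\ge2\theta$, and we stop. So later rounds are reached with probability at most $1/(16N)$. Together they cost $O(N^2\varepsilon^{-2}\log^6(N/\varepsilon))$, and their contribution to the expected time is also within the bound. ∎

### 3.5 The deterministic algorithm

A *tail set* is a set of the form $\{z\mid z[q]\ge\tau_q\text{ for some }q\}$, with each $\tau_q\in\mathbb Z\cup\{-\infty,+\infty\}$. The set $U_t$ and the whole space are tail sets. Directly from the definitions, the preimage of a tail set under $F_{i,y}$ is a tail set. So is its preimage under $\otimes$ with one argument fixed.

**Lemma 2.** *Let $\nu$ be a list of at most $M$ vectors with $D$ coordinates. Suppose its masses are rational and at least $u$, where $0<u\le1$, and its total mass is at most $4$. Let $\zeta\in(0,1)$, $L=(\lceil\log M\rceil+1)^D$ and $Q=\lceil8L^2/\zeta\rceil$. In time polynomial in $L$ and the input length, one can compute a list $\hat\nu$ with the following properties.*

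1. *$|\hat\nu(U)-\nu(U)|\le\zeta\,\nu(U)$ for every tail set $U$.*
2. *It has at most $(DQ+L)(\log(1/u)+3)$ entries.*
3. *Each mass is a positive integer multiple of $2^{-j}/Q$, for some integer $j$ with $2^{-j}\ge u$.*

*Proof.* For an entry $z$, let $\pi(z)=\min_q\nu\{z'\mid z'[q]\ge z[q]\}$. Then $u\le\pi(z)\le4$. Let $C_j$ be the class of entries with $2^{-j-1}<\pi(z)\le2^{-j}$. At most $\log(1/u)+3$ classes are non-empty.

For fixed $q$, the entries $z$ with $\nu\{z'\mid z'[q]\ge z[q]\}\le2^{-j}$ have total mass at most $2^{-j}$. To see this, consider the one with the smallest $z[q]$. Hence $\nu(C_j)\le D2^{-j}$.

Rank the entries of $C_j$ in each coordinate, breaking ties arbitrarily. A *box* is obtained by choosing a dyadic interval of ranks for every coordinate, and taking the entries of $C_j$ whose ranks lie in these intervals. Each entry is in at most $L$ boxes, and $C_j$ itself is a box.

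By Theorem 2, we can round the masses in $C_j$ to multiples of $2^{-j}/Q$, so that the mass of each box changes by at most $L2^{-j}/Q$. We do this for every class, and drop the entries of mass zero. At most $DQ+L$ entries of each class remain. This gives properties 2 and 3.

Let $U$ be a tail set. The set $C_j\setminus U$ is given by an initial segment of the ranks in each coordinate, so it is a disjoint union of at most $L$ boxes. The mass of $C_j\cap U$ therefore changes by at most $(L+1)L2^{-j}/Q$. It does not change at all if $C_j\cap U$ is empty. If $C_j\cap U$ contains an entry $z$, then $\nu(U)\ge\pi(z)>2^{-j-1}$. So the total change is at most
$$\frac{2L^2}Q\sum_{j\,:\,2^{-j}<2\nu(U)}2^{-j}\le\frac{8L^2}Q\,\nu(U)\le\zeta\,\nu(U).\qquad∎$$

*Proof of Theorem 4.* We use exact rational arithmetic, and may assume that $1/\varepsilon$ is an integer. Let $|T|$ be the number of nodes, and put $\zeta=\varepsilon/(2|T|)$. We compute lists by (6), but obtain $\hat\nu_\gamma$ by writing out $\nu'\otimes\nu''$ and applying Lemma 2.

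We claim that, for every tail set $U$,
$$(1-\zeta)^{n_i}\mu_i^c(U)\le\nu_i^c(U)\le(1+\zeta)^{n_i}\mu_i^c(U). \tag{10}$$
This is clear at the leaves. At an internal node, let $U^*=F_{i,y}^{-1}(U)$, and fix a split. Then
$$(\nu'\otimes\nu'')(U^*)=\sum_b\nu''(b)\,\nu'\{a\mid a\otimes b\in U^*\}.$$
The sets on the right are tail sets. By induction, we can replace $\nu'$ by $\mu'$ at the cost of a factor between $(1-\zeta)^{n_{i'}}$ and $(1+\zeta)^{n_{i'}}$. After exchanging the order of summation, we replace $\nu''$ by $\mu''$ in the same way. Lemma 2 contributes one more factor $1\pm\zeta$. Summing over the splits gives (10).

By (10), every list has total mass at most $e^{\varepsilon/2}\le2$. So every product has mass at most $4$, as Lemma 2 requires. At the root, (2) and (10) give $p$ with relative error at most $\varepsilon$.

It remains to bound the lengths of the lists. Let $M_0=C_0(N/\varepsilon)^3$, for a large integer $C_0$ that depends on $P$ and $k$. We apply Lemma 2 with $M=M_0^2$, and show by induction that all lists have at most $M_0$ entries.

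Lemma 2 decreases the smallest mass by at most a factor $Q$. So the proof of (9) shows that all masses are at least $2^{-O(N\log Q)}$. If the lists of the children have at most $M_0$ entries, the new list thus has length
$$O(QN\log Q)=O\big(N^2\varepsilon^{-1}\log^{2D+1}M_0\big).$$
The hidden constant does not depend on $C_0$, so this is at most $M_0$ when $C_0$ is large enough.

The numbers $Z_i(c)$ and $\beta_\gamma$ have $O(N)$ bits. By property 3, the masses have $O(N\log Q)$ bits. The coordinates of the vectors have $O(\omega+\log N)$ bits. Finally, $L=O(M)$ for fixed $D$. Hence the time is polynomial in $N\omega/\varepsilon$, with a degree that does not depend on $P$ or $k$. ∎

## 4 Extensions

We give three extensions, and then two limits to further ones.

### 4.1 Minimization and non-binary variables

By negating the weights and the threshold, both theorems apply to the probability that a minimization problem has a solution of cost at most $t$. Variables may also have any bounded number of values. Bags then still have $O(1)$ configurations, and the proofs are the same.

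### 4.2 Conditional probabilities

Let $\mathcal E$ be a CMSOL property of the network and its values, with $\Pr(\mathcal E)>0$. This includes any set of observations, since these can be recorded in labels. To approximate $\Pr(\operatorname{opt}\ge t\mid\mathcal E)$, apply either theorem to $P\wedge\mathcal E$, and divide by $\Pr(\mathcal E)$, which Claim 1 provides. If the answer is positive, the factor in Theorem 3 becomes
$$\Lambda=1-\log\Pr(\operatorname{opt}\ge t\mid\mathcal E,\ \operatorname{opt}>-\infty).$$
So the time bound does not grow when the evidence itself is unlikely.

### 4.3 Paths in probabilistic graphs

**Corollary 1.** *Let $H$ be a directed graph of treewidth at most a constant $k$. Suppose its arcs are present independently with given rational probabilities, and have integer lengths written in binary. The bounds of Theorems 3 and 4 hold for the probability that there is a simple directed path of length at least $t$ from one given vertex to another. The same is true for length at most $t$.*

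*Proof.* Delete loops. Make each vertex of $H$ a variable that is always true, and label the two given vertices. For each arc of $H$, add a variable that tells whether the arc is present, with the length as its weight. Its parents are the two endpoints, by arcs labeled "tail" and "head". The moral graph has treewidth at most $\max(k,2)$. A CMSOL formula can state that $X$ is a set of true arc variables that form the required path. ∎

The exact versions of these problems are #P-hard at pathwidth two [2].

### 4.4 Exact values and the other tail

The following standard reductions explain why our theorems are approximate and concern one tail.

**Proposition 1.** *Consider networks whose moral graph is a forest. For some fixed CMSOL property, computing $p$ is #P-hard. For some fixed CMSOL property, deciding whether $1-p>0$ is NP-hard.*

*Proof.* Let $a_1,\dots,a_m$ be positive integers. For the first statement, take $m$ isolated fair coins with weights $-a_i$, and let $P$ say that $X=W$. Then $2^mp$ is the number of subsets with sum at most $-t$, which is #P-hard to compute [17].

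For the second, take $m$ disjoint arcs $(u_i,v_i)$, where $u_i$ is a fair coin and $v_i$ copies it. The weight of $u_i$ is $a_i$ if it is true and $-a_i$ otherwise. The weight of $v_i$ is the opposite. Let $P$ say that $X$ is the set of all sources or the set of all sinks. Then $\operatorname{opt}=|\sum_i\pm a_i|$, with independent random signs. For $t=1$, we have $1-p>0$ exactly when the numbers form a yes-instance of Partition. ∎

### 4.5 The factor $\Lambda$

The problem MaxConv UpperBound asks, for integer sequences $a,b,c$ indexed by $0,\dots,m-1$, whether $a_i+b_j\le c_{i+j}$ whenever $i+j<m$. It is equivalent to $(\min,+)$-convolution under subquadratic reductions [16]. The next reduction adapts a construction used for tree sparsity [6].

**Proposition 2.** *There is a fixed CMSOL property for which the following holds. Given an instance of MaxConv UpperBound and an integer $\ell$ with $2\le\ell\le m$, one can build in $O(N)$ time a weighted network whose moral graph is a forest, and a threshold, with*
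$$N=O\big((m^2/\ell)\log m\big),\qquad\Lambda=O(\ell\log m),$$
*such that an approximation of $p$ with $\varepsilon=1/2$ decides the instance.*

*Proof.* Let $B\ge1$ bound the absolute values of the entries. Extend $a$ and $b$ by zeros, and $c$ by the value $2B$. This creates no new violations. Put $M=4B+1$ and $t=2\ell M+1$.

For each pair $u,v$ with $0\le u,v<\lceil m/\ell\rceil$, take a root with three directed paths leaving it. The vertices of the paths are numbered from the root outwards by $0\le i<\ell$, by $0\le j<\ell$, and by $0\le l\le2\ell$. Their weights are, respectively,
$$a_{u\ell+i}+Mi,\qquad b_{v\ell+j}+Mj,\qquad-c_{(u+v+2)\ell-l}+Ml.$$
A *triple* consists of one vertex from each of the three paths at one root. Let $P$ say that $X$ is a triple whose vertices and their ancestors are all true.

There are $\Delta=O(m^3)$ triples; put $\pi=1/(4\Delta)$. Roots and vertices numbered $0$ are always true. Each other vertex is true with probability $\pi$, independently. A triple $(i,j,l)$ is then a solution with probability $\pi^{i+j+l}$.

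The weight of a triple is below $t$ if $i+j+l<2\ell$, and at least $t$ if $i+j+l>2\ell$. If $i+j+l=2\ell$, it is at least $t$ exactly when $a_{u\ell+i}+b_{v\ell+j}>c_{u\ell+i+v\ell+j}$. So $p\ge\pi^{2\ell}$ if there is a violation, and $p\le\Delta\pi^{2\ell+1}=\pi^{2\ell}/4$ if there is none. Relative error $1/2$ separates these cases. The triple $(1,0,2\ell)$ shows that $p\ge\pi^{2\ell+1}$, which bounds $\Lambda$. ∎

Here $N\Lambda=O(m^2\log^2m)$ for every $\ell$. A polynomial saving in the factor $\Lambda$ in Theorem 3 would therefore give a polynomial saving over quadratic time for MaxConv UpperBound. Removing the factor would give near-linear time for that problem. This is a reduction, and not an unconditional lower bound.

## 5 Conclusions

**Examples.** On networks whose moral graph has bounded treewidth, our theorems approximate the probabilities of events such as the following.

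- The true vertices contain an independent set, a connected set, or a matching of weight at least $t$.
- The true vertices can be dominated by a set of cost at most $t$.
- Some directed path has total duration at least $t$, where the duration of each arc depends on the values of its endpoints.

**Time and space considerations.** The number of states of the automaton can be very large, as in [10]. In Theorems 3 and 4 it affects only the constant factor. A run of the randomized algorithm needs the lists of a node only until its parent has been handled. In postorder it therefore keeps $O(\log N)$ lists at a time, besides the tables $Z_i$.

**Final conclusions.** The exact computation of [10] handles the logical part of a question, however unlikely that part is. A numerical threshold can then be added, with relative error $\varepsilon$, at a cost that is only logarithmic in the factor by which it lowers the probability. Two questions remain.

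- Can a deterministic algorithm match the time of Theorem 3?
- For which optimization problems can the other tail, $\Pr(\operatorname{opt}<t)$, be approximated with relative error?
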